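# Uniform Noise Can Replace Posterior Sampling: A Stochastic Estimator Learning Automaton That Attains the Lai–Robbins Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic estimator Learning Automaton (LA) perturbs a score for each action with fresh noise. Jiang et al. placed uniform noise around a Bayesian estimate in order to avoid sampling from the posterior. We ask whether an estimator built from such simple noise can learn as fast as posterior sampling. We consider Bernoulli environments with a unique optimal action, and automata that select the largest perturbed score. The centre and width of each score may depend only on that action's own reward and selection counts.

Our main result is that for every atomless noise law, the uniform law included, the centre and width can be chosen so that the automaton attains the Lai–Robbins bound for every number $r$ of actions. It uses no clock, horizon, initial sampling phase or posterior sample. In contrast, if the noise has an atom at its largest value, no centre and width give regret polynomial in $r$ and $\ln T$. Finally, if the centre and width of Jiang et al. are kept and only the noise law is varied, the best worst-case regret exponent for fixed $r$ is $(\sqrt5-1)/2$. The optimal scheme is an existence result: the additive constant in its bound is extremely large, and its centre is not a consistent estimate of the reward probability.

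**Keywords:** Learning Automata, stochastic estimator, Bayesian estimator, Lai–Robbins bound, Thompson sampling

## 1. Introduction

A Learning Automaton repeatedly selects one of finitely many actions, receives a random reward or penalty, and tries to concentrate on the action that is rewarded most often [2]. A central goal of the field is to make this happen quickly. When speed is measured by the expected number of wrong selections, there is an exact limit. Lai and Robbins [7] showed that a rule which learns well in every environment must select an inferior action about $\ln T/\mathrm{kl}(d_i,d_*)$ times, or more, in $T$ instants. Here $d_i$ and $d_*$ are the reward probabilities of that action and of the optimal one.

Estimator automata, introduced by Thathachar and Sastry [3], keep reward and selection counts for each action. Two randomized families have grown from them. The Bayesian LA [6], which is Thompson sampling [5], draws a score from each action's posterior, and it attains the Lai–Robbins bound [8, 9]. Stochastic estimator automata [4] only add uniform noise to an estimate. Jiang et al. [1] combined uniform noise with the posterior mean, obtaining the GBSE automaton, which needs neither initial samples nor posterior samples. Their evidence for its speed is experimental. Their work raises a basic question: does giving up posterior sampling for simple noise necessarily cost speed?

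The bandit literature suggests that it might. Optimal deterministic rules such as KL-UCB [10] and DMED [11] use the global time. Gore and Kalyanakrishnan [12] showed that an index which uses only its own action's history, and is recomputed only when that action is selected, cannot have polylogarithmic regret on all instances. Kim and Tewari [13] observed that bounded noise around the sample mean, scaled by $1/\sqrt n$, can give linear regret. They repaired this by putting the horizon into the width. Banihashem et al. [14] proved learning failures for scores confined to confidence intervals of a fixed level. Positive results without a clock use unbounded noise [13, 16] or resample a growing history [15].

We show that uniform noise is nevertheless enough. The contributions are as follows, all for Bernoulli environments with a unique optimal action and for the selection rule of Definition 1.

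- **The existing centre and width are an obstacle (Theorem 1).** With the centre and width of [1] and a fixed number of actions, no noise law has worst-case regret $o(T^b)$, where $b=(\sqrt5-1)/2$. A Pareto law attains $O(T^b)$.
- **Every atomless law can be made optimal (Theorem 2, the main result).** We construct a centre and a width, depending only on an action's own two counts, that attain the Lai–Robbins bound. To our knowledge, no such result was known for uniform noise without a clock.
- **A coin or a die cannot give the same guarantee (Theorem 3).** If the noise has an atom at its largest value, no centre and width give a regret bound polynomial in $r$ and $\ln T$, even for four fixed reward probabilities. Theorem 2 gives such a bound for any finite set of reward probabilities.

Section 2 fixes the model. Section 3 treats the estimator of [1]. Section 4 presents the new scheme and proves its optimality. Section 5 treats noise with an atom at its maximum, and Section 6 concludes.

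## 2. Learning Automata and Stochastic Estimators

### 2.1. LA and Stochastic Environment

An environment is a vector $D=(d_1,\dots,d_r)\in(0,1)^r$, $r\ge2$, with a unique largest entry $d_*$. Action $*$ is *optimal* and the others are *inferior*. A selection of action $i$ is rewarded with probability $d_i$. Let $Z_i(t)$ and $W_i(t)$ count its selections and rewards in the first $t$ instants. The regret is

$$\mathrm{Reg}(T)=\sum_i (d_*-d_i)\,E Z_i(T).$$

We draw the responses of each action in advance and call this sequence its *tape*. Let $W_{i,n}$ be the number of rewards among the first $n$ entries of tape $i$. The Bayesian estimate of [1] is

$$\hat d_{i,n}=\frac{W_{i,n}+1}{n+2}.$$

For $n\ge1$ it lies between $W_{i,n}/n$ and $1/2$, within $1/n$ of the former.

Write $\mathrm{kl}(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$ and $\mathrm{kl}^+(p,q)=\mathrm{kl}(p,q)\mathbf 1\{p<q\}$. The function $\mathrm{kl}^+$ is nonincreasing in $p$ and nondecreasing in $q$. We use Hoeffding's inequality and the Chernoff bound

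$$\Pr\{n\,\mathrm{kl}^+(W_{i,n}/n,d_i)\ge z\}\le e^{-z}. \tag{1}$$

The Lai–Robbins theorem [7] states that if $\mathrm{Reg}(T)=o(T^a)$ for every $a>0$ in every environment, then every inferior action satisfies

$$\liminf_{T\to\infty}\frac{EZ_i(T)}{\ln T}\ge\frac1{\mathrm{kl}(d_i,d_*)}. \tag{2}$$

### 2.2. Stochastic Estimator

**Definition 1.** A *stochastic estimator* consists of a law $\nu$ on $\mathbb R$, a centre $\varphi(w,n)\in\mathbb R$ and a width $s(w,n)\ge0$. At instant $t$, action $i$ receives the score

$$u_i(t)=\varphi\big(W_i(t-1),Z_i(t-1)\big)+s\big(W_i(t-1),Z_i(t-1)\big)R_i(t),$$

where the $R_i(t)$ are independent with law $\nu$. The automaton selects the largest score, and ties go to the smallest index.

The functions $\varphi$ and $s$ see neither $t$, nor $r$, nor the other actions. As in the Bayesian LA, the probability of selecting an action is the probability that its score wins. We do not pass the scores through the discretized probability vector of [1, 4], which stops learning once it is absorbed.

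The following comparison is used in all three proofs. It is a form of the argument of Agrawal and Goyal [9].

**Lemma 1.** *Consider instants whose inclusion is determined by the past. At each of them, let $E,F$ be disjoint events, and let $G,H$ be conditionally independent given the past. Suppose that*

$$E\subseteq H\cap G,\qquad H\cap G^c\subseteq F,\qquad \Pr\{G\mid\text{past}\}\le z<1 .$$

*Then the probability that $E$ occurs before $F$ is at most $z$. The expected number of occurrences of $E$ before the first $F$ is at most $z/(1-z)$.*

*Proof.* Given the past, $\Pr(E)\le z\Pr(H)$ and $\Pr(F)\ge(1-z)\Pr(H)$. Hence $\Pr(E)\le z\Pr(E\cup F)$ and $\Pr(E)\le\frac z{1-z}\Pr(F)$. Sum the first inequality up to the first occurrence of $E\cup F$, and the second up to the first occurrence of $F$. ∎

We apply Lemma 1 conditionally on the tapes.

## 3. Limits of the Bayesian Stochastic Estimator

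The estimator of [1] is

$$u_i=\frac{W_i+1+R_i}{Z_i+2}, \tag{3}$$

with $R_i$ uniform on $(-\gamma,\gamma)$. We first ask how much can be gained by changing only the law of $R_i$. Let $\mathrm{Reg}^*(T)$ be the supremum of the regret over environments with $r$ actions. For comparison, Thompson sampling has $\mathrm{Reg}^*(T)=O(\sqrt{rT\ln T})$ [9].

**Theorem 1.** *Fix $r\ge2$ and let $b=(\sqrt5-1)/2$. For every law $\nu$, the estimator (3) satisfies*

$$\limsup_{T\to\infty}T^{-b}\,\mathrm{Reg}^*(T)>0 .$$

*If $\Pr\{R>x\}=x^{-b}$ for $x\ge1$, then $\mathrm{Reg}^*(T)\le CrT^b$ for an absolute constant $C$.*

*Proof.* We use $b^2+b=1$ throughout.

*Upper bound.* Fix an inferior action $i$, and put $\Delta=d_*-d_i$ and $\tau=d_*-\Delta/2$. Let $Q_n$ be the probability, given the tapes, that $u_*>\tau$ when $Z_*=n$. The Pareto tail gives $1/Q_n-1\le(\tau n-W_{*,n})_+^b$.

Apply Lemma 1 with $G=\{u_*\le\tau\}$ and with $H$ the event that all other scores are at most $\tau$. While $Z_*=n$, action $i$ is selected with $u_i\le\tau$ at most $1/Q_n-1$ times in expectation. By Hoeffding's inequality, the expected total over $n$ is at most

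$$\sum_{n\ge1}E(\tau n-W_{*,n})_+^b\le C\sum_{n\ge1}n^{b/2}e^{-n\Delta^2/2}\le C'\Delta^{-2-b}.$$

Now consider selections with $u_i>\tau$. At most $1+T^b/\Delta$ are made at counts $n<T^b/\Delta$. In expectation, $O(\Delta^{-2})$ are made at counts with $\hat d_{i,n}>d_i+\Delta/4$. Each remaining one requires $R_i>T^b/4$, which happens at most $4T^{1-b^2}=4T^b$ times in expectation.

Thus $\Delta\,EZ_i(T)=O(\Delta^{-1-b}+T^b)$. This is $O(T^b)$ when $\Delta\ge T^{b-1}$. For smaller gaps, $\Delta T\le T^b$.

*Lower bound.* Suppose that $\mathrm{Reg}^*(T)=o(T^b)$. We first bound the tails of $R$. Choose $x_0>0$ with $\Pr\{|R|\le x_0\}\ge1/2$. In the environment $(3/4,1/4,\dots,1/4)$, let $\omega(T)=o(T^b)$ be the expected number of inferior selections.

If $n\ge2\omega(T)$, then $Z_2(T)\le n$ with probability at least $1/2$. At a count of at most $n$, action 2 wins if $R_2>(1+x_0)(n+2)$ and all other noises are at most $x_0$. Therefore

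$$n\ge T\,2^{-r}\Pr\{R>(1+x_0)(n+2)\}.$$

For any fixed $M$ and all large $n$, this applies with $T=\lceil Mn^{1/b}\rceil$. Also, action 1 loses if $R_1<-(1+x_0)(T+2)$ and $R_2\ge-x_0$. So $\omega(T)\ge\frac T2\Pr\{R<-(1+x_0)(T+2)\}$. Together these give

$$\Pr\{R\ge x\}=o(x^{-b}),\qquad \Pr\{R\le-x\}=o(x^{b-1}). \tag{4}$$

Next, run the automaton under the reference measure $P_0$ in which all reward probabilities are $1/2$. Put $S_j(m)=W_{j,m}-m/2$, so that $\hat d_{j,m}=\frac12+\frac{S_j(m)}{m+2}$. Let $n$ be large.

Some action $i$ fails to be the first to reach count $n$ with probability at least $1/2$. For a large constant $L=L(r)\ge1$, with probability at least $1/4$ we have in addition $|S_j(n)|\le L\sqrt n$ for all $j$. This event is independent of the tape entries after the $n$th. Require of those entries that

$$S_j(m)-S_j(n)\ge-Lm/\sqrt n\quad(j\ne i,\ m\ge n),$$

$$S_i(m)-S_i(n)\le-13L\sqrt n\quad(2n\le m\le3n).$$

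The first condition fails for a given $j$ with probability at most $e^{-8L^2}$, by the exponential maximal inequality. The second has probability bounded away from zero, by Donsker's theorem. So the intersection $\mathcal A$ of all these events has probability bounded below, independently of $n$.

On $\mathcal A$, consider an instant $t$ at which $2n\le Z_i\le3n$. Let $j$ be the most selected of the other actions. Then

$$Z_j\ge n,\qquad Z_j\ge \frac t{r+3},\qquad \hat d_j-\hat d_i\ge \frac L{\sqrt n}.$$

Selecting $i$ therefore requires $R_i\ge L\sqrt n$ or $R_j\le-Lt/(2(r+3)\sqrt n)$. Take $T=\lfloor n^{1+b/2}\rfloor$. By (4), the expected number of such selections up to $T$ is

$$o\big(Tn^{-b/2}\big)+o\big(T^bn^{(1-b)/2}\big)=o(n).$$

By Markov's inequality, $P_0\{Z_i(T)<3n\}$ stays bounded away from zero.

Finally, raise $d_i$ to $1/2+1/\sqrt n$ and call the new measure $P_1$. The event $\{Z_i(T)<3n\}$ involves only the first $3n$ entries of tape $i$. By Cauchy–Schwarz,

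$$P_1\{Z_i(T)<3n\}\ge(1-4/n)^{3n}\,P_0\{Z_i(T)<3n\}^2 .$$

The regret under $P_1$ is thus at least a constant times $T/\sqrt n$. This has the order of $n^{(1+b)/2}$, which is the order of $T^b$, a contradiction. ∎

Changing the noise law alone therefore cannot reproduce the worst-case performance of posterior sampling. In the next section we keep the law and change the centre and width.

## 4. Invitation Stochastic Estimator Learning Automata (ISE)

An idle action cannot tell how much time has passed, nor how good its competitors are. The action being played knows enough about both, since its own count serves as a clock and its own estimate as the standard to beat.

In our scheme, the action being played occasionally lowers its score to *invite* actions that are in an undersampled state. The test for being undersampled is that of KL-UCB and DMED [10, 11]. A count attached to the leader also replaces the global time in [17].

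The difficulty is that an invitation is a single number, visible to every action. We give each waiting state two attributes: a *rank*, which determines how high its score can reach, and a *cost*, which determines how rarely it gets there. An invitation meant for another state will be either too high for a well-sampled inferior action, or repeated too few times to wake it.

### 4.1. The ISE Scheme

Fix an atomless law $\nu$.

**A slow function.** Put $g(x)=1$ for $x\le1$ and $g(x)=1+g(\ln x)$ for $x>1$. This is the iterated logarithm plus one. It is nondecreasing and unbounded.

**Checkpoints.** The *checkpoints* are $0$ and the integers $\lfloor e^{\sqrt j}\rfloor$, $j\ge0$. They have three elementary properties.

- The gap following a checkpoint $a$ is asymptotic to $a/(2\ln a)$.
- At most $2+\ln^2(n+1)$ checkpoints are at most $n$.
- For large $y$, at least $\ln y$ checkpoints lie in $[y/2,y]$.

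An action *rests* when its selection count is a checkpoint, and *runs* otherwise.

**Resting states.** A resting state is a pair $\sigma=(m,p)$, where $m$ is a checkpoint and $p=(w+1)/(m+2)$ for an integer $0\le w\le m$. Its rank, cost and waking probability are

$$k(\sigma)=\lfloor(1+p)g(m)\rfloor,\qquad c(\sigma)=2^{-k(\sigma)}\sqrt m,\qquad \pi(\sigma)=\tfrac12e^{-c(\sigma)}. \tag{5}$$

Each rank is at least 1 and contains finitely many states. For large $m$ we have $m^{1/3}\le c(\sigma)\le\sqrt m$.

**Levels and resting scores.** Choose $x_\sigma$ with $\Pr\{R>x_\sigma\}=\pi(\sigma)$, and put $\ell_0=1$. For $k=1,2,\dots$, first choose a small $\lambda_k>0$ and then a small $\ell_k\in(0,\ell_{k-1})$. Choose them so that, for every state $\sigma=(m,p)$ of rank $k$, the score $u_\sigma=\lambda_k(R-x_\sigma)$ satisfies

$$\Pr\{u_\sigma>0\}=\pi(\sigma),\qquad \Pr\{|u_\sigma|\ge\ell_{k-1}\}\le e^{-m^2},\qquad \Pr\{|u_\sigma|\le\ell_k\}\le\tfrac12\pi(\sigma). \tag{6}$$

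This is possible because there are finitely many such states and $\nu$ has no atoms. In particular, $\Pr\{u_\sigma>\ell_k\}\ge\pi(\sigma)/2$.

**Agendas.** For a checkpoint $a\ge3$, list in lexicographic order all resting states $\sigma=(m,p)$ with $m\le g(a)\ln a$, repeating each one $\lceil(\ln a)^2/\pi(\sigma)\rceil$ times. Assign the entries of this *agenda* to the counts $a+1,a+2,\dots$.

The agenda has length $a^{o(1)}$, since $1/\pi(\sigma)\le2\exp\sqrt{g(a)\ln a}$. For all large $a$ it therefore ends before the next checkpoint. If it does not, or if $a<3$, use an empty agenda. Agendas do not depend on any observations.

**ISE PROCEDURE**

**Initialize:** $W_i=Z_i=0$ for all $i$.

**Repeat:**

Step 1: For each action $i$, put $n=Z_i$ and $q=(W_i+1)/(n+2)$, and compute its score as follows.

- If $n$ is a checkpoint, draw $u_i$ as a fresh copy of $u_{(n,q)}$.
- If $n$ carries an agenda entry $\sigma=(m,p)$ and
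$$m\,\mathrm{kl}^+(p,q)\le\ln n, \tag{7}$$
put $u_i=\ell_{k(\sigma)}$. We say that the action *invites* $\sigma$.
- Otherwise put $u_i=\ell_0$.

Step 2: Select the action with the largest score, observe the response, and update that action's two counts.

**END PROCEDURE**

This is a stochastic estimator in the sense of Definition 1, with width zero at running counts. Running scores are always positive.

For uniform noise, zero widths can be avoided. Replace $\ell_{k-1}$ by $\ell_{k-1}/2$ in (6), and replace each running score $\ell_k$ by a uniform draw from $[\ell_k/2,\ell_k]$. The proofs below apply in the same way.

### 4.2. Proof of Optimality

Fix $\epsilon\in(0,1)$ and a finite set $\Theta\subset(0,1)$, and consider environments in $\Theta^r$. All constants, and the meaning of "large", depend only on $\epsilon$ and $\Theta$. A quantity is *negligible in $y$* if it is $O(y^{-j})$ for every fixed $j$.

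Choose $\beta\in(0,1)$ such that all $d<d'$ in $\Theta$ satisfy

$$d+2\beta<d'-\beta,\qquad \mathrm{kl}(d+2\beta,d'-\beta)>\frac{\mathrm{kl}(d,d')}{1+\epsilon/2}. \tag{8}$$

Put $B=10/\beta^2$. The first lemma shows that the optimal action is not starved.

**Lemma 2.** *There is a constant $\delta\in(0,1]$ such that the following holds for every large integer $y\ge r$. The probability that some inferior action reaches count $y$ while $Z_*<B\ln y$ is at most $y^{-1-\delta}$.*

*Proof.* Let $\bar q$ be the midpoint of $d_*$ and the second largest reward probability. Consider two conditions on the tapes:

$$\hat d_{j,n}\le\bar q\quad\text{for all inferior } j \text{ and all } n\ge y/2, \tag{9}$$

$$m\,\mathrm{kl}^+(\hat d_{*,m},\bar q)\le\ln(y/2)\quad\text{for all } m<B\ln y. \tag{10}$$

By Hoeffding's inequality and $r\le y$, condition (9) fails with negligible probability.

To treat (10), put $\rho=\mathrm{kl}(\bar q,d_*)/\mathrm{kl}(0,\bar q)>0$. The difference $\mathrm{kl}(p,d_*)-\mathrm{kl}(p,\bar q)$ is decreasing in $p$, so it is at least $\mathrm{kl}(\bar q,d_*)$ for $p\le\bar q$. Hence, for every $p$,

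$$\mathrm{kl}^+(p,d_*)\ge(1+\rho)\,\mathrm{kl}^+(p,\bar q).$$

Moreover, for $m\ge1$,

$$m\,\mathrm{kl}^+(\hat d_{*,m},\bar q)\le m\,\mathrm{kl}^+(W_{*,m}/m,\bar q)+O(1).$$

This is immediate if $\hat d_{*,m}\ge W_{*,m}/m$. Otherwise both numbers lie in $[1/2,1]$, where $\mathrm{kl}^+(\cdot,\bar q)$ is Lipschitz, and they differ by at most $1/m$. By (1), condition (10) fails with probability $O(y^{-1-\rho}\ln y)$.

Now fix tapes satisfying (9) and (10). We exclude two events.

*Event I: in the first $ry$ instants, some action resting at a count of at least $y/2$ draws a positive score.* By (5) and (6), this has probability at most $r^2y\exp(-(y/2)^{1/3})$, which is negligible.

*Event II: an inferior action $j$ leaves a checkpoint $a\in[y/2,y]$ while the optimal action rests at a count below $B\ln y$, and $j$ reaches its next checkpoint before the optimal action is selected.*

Fix $j$ and $a$, and let $\sigma=(m,p)$ be the state of the optimal action when $j$ leaves $a$. For large $y$ we have $m<B\ln y\le g(a)\ln a$, so $\sigma$ is on the agenda of $a$. By (9) and (10), the test (7) succeeds at each of its occurrences.

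At each such count, apply Lemma 1 with $G=\{u_*\le\ell_{k(\sigma)}\}$ and with $H$ the event that $j$ beats all actions other than $*$. The probability that $j$ is selected before $*$ is at most $1-\pi(\sigma)/2$. So $j$ passes all these counts with probability at most

$$(1-\pi(\sigma)/2)^{(\ln a)^2/\pi(\sigma)}\le e^{-(\ln a)^2/2}.$$

A union bound over $j$ and $a$ shows that Event II has negligible probability.

Suppose neither event occurs, and that the first inferior action $j$ to reach count $y$ does so while $Z_*<B\ln y$. This happens within $ry$ instants. Whenever $j$ leaves a checkpoint in $[y/2,y)$, its winning score is nonpositive, so every action is resting. Since Event II does not occur, the optimal action leaves its own checkpoint before $j$ reaches the next one.

The optimal action thus leaves at least $\ln y-1$ distinct checkpoints. But only $O((\ln\ln y)^2)$ checkpoints lie below $B\ln y$, a contradiction for large $y$. The lemma follows with any $\delta\in(0,1]$ that is at most half of each of the finitely many possible values of $\rho$. ∎

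The second lemma shows that an inferior action stops once it has been sampled enough.

**Lemma 3.** *Let $i$ be inferior, let $T\ge2$, and let $a\ge r$ be a large checkpoint with*

$$a\ge\frac{(1+\epsilon)\ln T}{\mathrm{kl}(d_i,d_*)}. \tag{11}$$

*Call an instant $t\le T$ critical if, just before it, $Z_i=a$, $Z_*\ge B\ln a$, and every inferior count is at most $a^2$. The probability that $i$ is selected at a critical instant is at most $a^{-4}$.*

*Proof.* By Hoeffding's inequality, with probability $1-O(a^{-5})$ the tapes satisfy

$$\hat d_{i,a}\le d_i+\beta,\qquad \hat d_{*,n}\ge d_*-\beta\quad\text{for all } n\ge B\ln a.$$

Fix such tapes. Let $\sigma'=(a,p')$ be the resting state of $i$ at count $a$, with rank $k'$, cost $c'$ and waking probability $\pi'$. By (11), $\ln T=O(a)$, and so $g(T)\le g(a)+2$ for large $a$. Since $g(\ln a)=g(a)-1$, definition (5) gives

$$m\ge\ln a\ \text{ and }\ p\ge p'+\beta\quad\Longrightarrow\quad k(m,p)\ge k'+\beta g(a)-3. \tag{12}$$

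For $B\ln a\le n<T$, let $f_n$ be the probability that $u_{\sigma'}$ is at least the score of the optimal action at count $n$. We show that $\sum_nf_n$ is negligible in $a$. There are three cases.

*Case 1: $n$ is a checkpoint.* By (8) and (12), the optimal action has rank greater than $k'$. So (6) gives

$$f_n\le\Pr\{u_{\sigma'}\ge-\ell_{k'}\}+\Pr\{|u_*|\ge\ell_{k'}\}\le\tfrac32\pi'+e^{-n^2}.$$

There are $O(a^2)$ such counts, each at least $\ln a$, and $\pi'\le\exp(-a^{1/3})$. Their total is negligible.

*Case 2: the optimal action runs with score $\ell_k$, where $k<k'$.* This includes $k=0$. By (6), $f_n\le e^{-a^2}$. The total is at most $Te^{-a^2}$, which is negligible.

*Case 3: the optimal action invites a state $\sigma=(m,p)$ of rank $k\ge k'$.* Here $f_n\le\pi'$, and we must count these invitations. Put $\theta=\sqrt{(1+\epsilon/2)/(1+\epsilon)}<1$. We claim that

$$c(\sigma)\le\theta c'. \tag{13}$$

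If $m\le\theta^2a$, this follows from (5) and $k\ge k'$.

Suppose instead that $m>\theta^2a$. By (7) and (11),

$$\mathrm{kl}^+(p,d_*-\beta)\le\frac{\ln T}m<\frac{\mathrm{kl}(d_i,d_*)}{1+\epsilon/2}.$$

Then (8) forces $p>d_i+2\beta\ge p'+\beta$, so (12) applies. Since $\sigma$ is on an agenda, $m\le g(T)\ln T=O(a\,g(a))$. Consequently

$$\frac{c(\sigma)}{c'}=2^{k'-k}\sqrt{\frac ma}=O\Big(2^{-\beta g(a)}\sqrt{g(a)}\Big),$$

which is below $\theta$ for large $a$. This proves (13).

There are $a^{O(1)}$ agendas before count $T$, each with $a^{O(1)}$ distinct states. A state satisfying (13) occurs at most $1+2(\ln T)^2e^{\theta c'}$ times in each. The total for Case 3 is therefore at most

$$a^{O(1)}e^{\theta c'}\pi'\le a^{O(1)}\exp\big(-(1-\theta)a^{1/3}\big),$$

which is negligible.

It remains to sum over instants. For each $n$, the optimal action is selected from count $n$ at most once. Inferior actions are selected at no more than $ra^2\le a^3$ critical instants. Along every path, the conditional probabilities of selecting $i$ at critical instants thus sum to at most $\sum_nf_n+a^3\max_nf_n$. This is negligible. Adding the probability $O(a^{-5})$ of the excluded tapes proves the lemma. ∎

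We can now prove the main result.

**Theorem 2.** *Let $\nu$ be any atomless law, and let ISE be built from $\nu$. For every $\epsilon>0$ and every finite $\Theta\subset(0,1)$ there is $K=K(\epsilon,\Theta)$ with the following property. For all $r\ge2$, all $D\in\Theta^r$ with a unique optimal action, all $T\ge2$ and every inferior action $i$,*

$$EZ_i(T)\le\frac{(1+\epsilon)\ln T}{\mathrm{kl}(d_i,d_*)}+2r+K. \tag{14}$$

*The scheme does not depend on $\epsilon$, $\Theta$, $r$ or $T$. In particular, in every environment $D\in(0,1)^r$ with a unique optimal action,*

$$\lim_{T\to\infty}\frac{EZ_i(T)}{\ln T}=\frac1{\mathrm{kl}(d_i,d_*)} .$$

*Proof.* We may assume $\epsilon<1$. Let $a_0$ be a large constant. For each inferior $i$, let $a_i$ be the first checkpoint that is at least

$$\max\Big\{\frac{(1+\epsilon)\ln T}{\mathrm{kl}(d_i,d_*)},\ r,\ a_0\Big\}.$$

The ratio of consecutive checkpoints tends to 1, so $a_i$ is at most $1+\epsilon$ times this maximum. Put $A=\max_{i\ne*}a_i$. Since $\Theta$ is finite, $A=O(a_i)$ for every inferior $i$. In particular $A\le a_i^2$.

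Let $Y=\max_{i\ne*}Z_i(T)$, and let $a\ge A$ be a checkpoint. If $Y>a$, consider the first inferior action to pass count $a$. Either the event of Lemma 2 occurs with $y=a$, or this action is selected at a critical instant. Hence

$$\Pr\{Y>a\}\le a^{-1-\delta}+ra^{-4}\le2a^{-1-\delta}.$$

For every integer $x\ge A$, the last checkpoint not exceeding $x$ is at least $\max\{A,x/2\}$. It follows that

$$E(Y-A)_+\le\sum_{x\ge A}2(x/2)^{-1-\delta}=O(1).$$

In the same way, using $A\le a_i^2$,

$$\Pr\{Z_i(T)>a_i\}\le a_i^{-1-\delta}+a_i^{-4}+\Pr\{Y>A\}\le4a_i^{-1-\delta}.$$

Therefore

$$EZ_i(T)\le a_i+A\Pr\{Z_i(T)>a_i\}+E(Y-A)_+\le a_i+O(1).$$

This is (14) with $(1+\epsilon)^2$ in place of $1+\epsilon$, and replacing $\epsilon$ by $\epsilon/3$ gives (14) itself.

For the limit, take $\Theta=\{d_1,\dots,d_r\}$, let $T\to\infty$, and then let $\epsilon\to0$. The matching lower bound is (2). ∎

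## 5. Perturbations with an Atom at the Maximum

ISE relies on scores that are high with very small probability. We now show that the guarantee (14) is out of reach when the largest score always has substantial probability.

Suppose that $\nu$ has a largest value, taken with probability $\eta>0$. A coin, a die and any fixed number of random bits are examples. For any centre and width, each score then has a largest possible value, its *top*, which it takes with probability at least $\eta$.

For a single tape, let $V(n)$ be the smallest top at the counts $0,\dots,n$. Write $P_p$ for the law of a tape with reward probability $p$. Let $M_p(n)$ be a median of $V(n)$ under $P_p$.

**Lemma 4.** *Let $p<q$, $m\ge1$, $n\ge0$ and $N=\lceil(2/\eta)\ln(2m)\rceil$. Consider the environment in which actions $1,\dots,N$ have reward probability $p$ and action $N+1$ has reward probability $q$. The expected number of inferior selections in the first $m+n$ instants is at least*

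$$\frac m4\,P_q\{V(n)\le M_p(m)\}.$$

*Proof.* Let $S$ be the set of inferior actions whose tapes satisfy $V(m)\ge M_p(m)$. With probability at least $1/2$, we have $|S|\ge N/2$. Independently, with probability $P_q\{V(n)\le M_p(m)\}$, the optimal action has a count $j\le n$ whose top $U$ is at most $M_p(m)$. Fix tapes with both properties.

Consider instants at which $Z_*=j$ and fewer than $m$ inferior selections have been made. Every member of $S$ then has top at least $U$, and wins ties against the optimal action. Let $G$ be the event that no member of $S$ draws its top. Then

$$\Pr(G)\le(1-\eta)^{N/2}\le\frac1{2m}.$$

Let $H$ be the event that all inferior actions outside $S$ draw less than $U$. Selecting the optimal action requires $H\cap G$, while on $H\cap G^c$ a member of $S$ is selected.

By Lemma 1, each successive selection from $S\cup\{*\}$ at these instants is the optimal action with probability at most $1/(2m)$. There are at most $m$ such selections. So with probability at least $1/2$, the optimal action does not pass count $j$ before $m$ inferior selections are made. In that case they are made within $m+n$ instants. ∎

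With logarithmically many actions, the tops thus behave like a deterministic index. We finish by composing two logarithmic time scales, an idea that Gore and Kalyanakrishnan [12] use for indices that are not redrawn.

**Theorem 3.** *Suppose that $\nu$ has a largest value, taken with probability $\eta>0$, and let the centre and width be arbitrary. There is no constant $K$ such that*

$$\sum_{i\ne*}EZ_i(T)\le Ke^{\eta r/4}(\ln T)^K \tag{15}$$

*holds for all $r\ge2$, all $T\ge3$ and all $D\in\{0.2,0.4,0.6,0.8\}^r$ with a unique optimal action. In particular, no regret bound polynomial in $r$ and $\ln T$ holds.*

*Proof.* Suppose that (15) holds, with $K\ge1$. In Lemma 4 we have $r=N+1$, so $e^{\eta r/4}\le3\sqrt m$. Thus, for any $p<q$ among the four values and $m+n\ge3$,

$$P_q\{V(n)\le M_p(m)\}\le\frac{12K(\ln(m+n))^K}{\sqrt m}. \tag{16}$$

Whenever the right side is below $1/2$, it follows that $M_p(m)<M_q(n)$.

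Let $n_0$ be large, and put $n_1=\lceil(\ln n_0)^{3K}\rceil$ and $n_2=\lceil(\ln n_1)^{3K}\rceil$. Two applications of (16) give

$$M_{0.2}(n_2)<M_{0.4}(n_1)<M_{0.6}(n_0).$$

Hence $P_{0.2}\{V(n_2)\le M_{0.6}(n_0)\}\ge1/2$. This event involves only $n_2$ responses. Each response has likelihood ratio at least $1/4$ when $0.2$ is replaced by $0.8$. Applying (16) once more, with $m=n_0$ and $n=n_2$, we obtain

$$\tfrac12\,4^{-n_2}\le P_{0.8}\{V(n_2)\le M_{0.6}(n_0)\}\le\frac{12K(\ln 2n_0)^K}{\sqrt{n_0}}.$$

Since $n_2=o(\ln n_0)$, this is false for large $n_0$. ∎

The proof is unchanged if the centre and width depend on the action's entire response history.

## 6. Conclusions

Posterior sampling is not needed for asymptotically optimal learning in Bernoulli environments with a unique optimal action. Uniform noise, or any atomless noise, attains the Lai–Robbins bound once its centre and width are suitably chosen from each action's own counts. Noise with an atom at its maximum cannot give regret polynomial in $r$ and $\ln T$. With the centre and width of [1], no noise law improves on the worst-case exponent $(\sqrt5-1)/2$.

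These results have limits. ISE is not proposed as a practical algorithm, and we report no experiments. Its constant $K$ is governed by the iterated logarithm, and we prove no worst-case bound for it over arbitrarily small gaps. Theorem 3 concerns bounds that hold jointly in $r$ and $T$, so it does not exclude asymptotic optimality for each fixed $r$. Laws that have atoms, but none at a largest value, are covered by neither Theorem 2 nor Theorem 3.
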